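# A Short Proof of the Regret Bounds for Orthogonal Function Representations in Continuous Armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

The algorithm `OB-PE` optimizes a smooth reward on $[-1,1]^d$ by running phased elimination on Legendre or Fourier features. Its known analysis combines several theorems of approximation theory with a regret theorem for misspecified linear bandits. We prove the same guarantees for the same algorithm without any of these results. The argument consists of two short lemmas, whose tools are Taylor's formula, basic Fourier analysis, the Cauchy–Schwarz inequality and the subgaussian tail bound. It also shows that the rate $T^{\frac{s+1}{2s+1}}$ in one dimension and the rate $T^{\frac{2s+d}{4s}}$ in dimension $d$ are two cases of a single bound.

## 1 Introduction

In a continuous armed bandit, a learner repeatedly picks a point of $\mathcal X=[-1,1]^d$ and sees a noisy value of an unknown function $f$ there. The paper *Orthogonal Function Representations for Continuous Armed Bandits* (Anonymous, n.d.), called OFR below, proposes the algorithm `OB-PE` for smooth $f$. Its main theorem gives regret $\widetilde{\mathcal O}(T^{\frac{s+1}{2s+1}})$ when $d=1$ and $f^{(s+1)}\in L^2$. Two companion theorems treat $d>1$ and analytic $f$.

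The proofs in OFR import two kinds of results.

1. **Approximation.** For $d=1$ they use sharp uniform estimates for truncated Legendre and Fourier series (Quarteroni et al., 2010). For $d>1$ they use a theorem of Bagby et al. (2002).
2. **Misspecified bandits.** They use Proposition 5.1 of Lattimore et al. (2020). Its proof allows the best remaining arm to be lost in every phase, and accumulates these losses.

We replace the first item by one convolution. If $f^{(s+1)}\in L^2$, then $f^{(s)}$ is $\frac12$-Hölder. A smoothing kernel with vanishing moments turns any Hölder exponent into an approximation rate, for both bases and, with Legendre features, in every dimension. All we need to know about the Legendre polynomials is their degrees.

We replace the second item by the ordinary argument for exactly linear rewards. While the confidence width exceeds a fixed threshold, misspecification only multiplies the bound on the failure probability by $e$, and one fixed optimal arm survives. Later phases need no analysis, because active sets only shrink.

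### 1.1 Related works

We know of no proof of these theorems other than the one in OFR, which already observes, for $d>1$, that any approximant in the span of the features may be used. The closest earlier work is Takemori & Sato (2021). They approximate an RKHS function to accuracy $T^{-1/2}$ and then invoke the same proposition of Lattimore et al. (2020). Maran & Szepesvári (2026) reduce the cost of misspecification in kernel bandits, using a different algorithm that splits the domain.

Our ingredients have precedents. Lemma 1 is a form of Jackson's theorem, and both band-limited smoothing and the cosine substitution are classical (Nikol'skii, 1975; DeVore & Lorentz, 1993). Maran et al. (2024) use convolution with trigonometric features in reinforcement learning. The Cauchy–Schwarz estimate of the least-squares bias comes from Lattimore et al. (2020). Following an elimination algorithm only down to a misspecification floor is an idea found, for other algorithms, in Camilleri et al. (2021) and Zhu et al. (2022). Round-by-round bounds for elimination are studied by Liu et al. (2024).

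Our contribution is the resulting short proof. It rests on treating the one-dimensional theorem as a half-integer case of the multivariate one, and on checking that the floor argument works with the original confidence widths.

## 2 Preliminaries

Fix a horizon $T\ge2$ and $\delta\in(0,1)$. In round $t$ the learner plays $x_t\in\mathcal X$ and receives $f(x_t)+\eta_t$. As in OFR, $\|f\|_\infty\le1$ and the $\eta_t$ are i.i.d. and $\sigma$-subgaussian, with $\sigma>0$. The regret is
$$R_T=\sum_{t=1}^T\Big(\max_{\mathcal X}f-f(x_t)\Big).$$

Let $s\ge1$ be an integer and $\gamma\in[0,1]$. For a function of class $\mathcal C^s$ on $\mathcal X$ or on $\mathbb R^d$, let $\|f\|_{s,\gamma}$ be the least $M$ such that
$$|\partial^\beta f|\le M\quad(|\beta|\le s),\qquad |\partial^\beta f(x)-\partial^\beta f(y)|\le M|x-y|^\gamma\quad(|\beta|=s,\ x\ne y).$$
Every $f\in\mathcal C^s(\mathcal X)$ has $\|f\|_{s,0}<\infty$. For $d=1$, we call $f$ *periodic* if it extends to a $2$-periodic $\mathcal C^s$ function on $\mathbb R$.

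The letter $C$ denotes constants that depend only on $s,\gamma,d,\sigma$.

## 3 Orthogonal functions and their spans

### 3.1 Feature maps

For $N\ge1$, write $\varphi:\mathcal X\to\mathbb R^D$ for the feature map of degree $N$, and $V_N$ for the span of its coordinates.

- **Legendre features** are the products of Legendre polynomials in $x_1,\dots,x_d$ whose degrees sum to at most $N$. So $V_N$ consists of all polynomials of total degree at most $N$.
- **Fourier features** are the first $N+1$ functions in the list $1/\sqrt2,\ \sin\pi x,\ \cos\pi x,\ \sin2\pi x,\dots$ So $V_N$ contains $\cos j\pi x$ and $\sin j\pi x$ for $0\le j\le N/2$. As in the theorems of OFR, these features are used only when $d=1$ and $f$ is periodic.

In both cases $2\le D\le(N+1)^d$.

### 3.2 Approximation property

**Lemma 1.** *For either feature map, some $p\in V_N$ satisfies*
$$\|f-p\|_\infty\le C\,\|f\|_{s,\gamma}\,N^{-(s+\gamma)}.$$

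The proof is in Appendix A.

## 4 Algorithm

### 4.1 OB-PE

Cut $\mathcal X$ into $k=\lceil\sqrt T\rceil^d$ equal cubes and let $\mathcal G$ be the set of their centers. Each point of $\mathcal X$ is within $T^{-1/2}$ of $\mathcal G$ in the maximum norm. `OB-PE` runs Algorithm 1 of Lattimore et al. (2020) on the features of $\mathcal G$. To obtain failure probability $\delta$, we set that algorithm's confidence input to $\delta/(kT)$. Put
$$L=\log(kT/\delta)\ge1,\qquad m_1=\lceil4D\log\log D\rceil+16\ge14 .$$

**Algorithm 1 (`OB-PE`).** Start with $A=\mathcal G$. For $m=m_1,2m_1,4m_1,\dots$, run the following phase, stopping after $T$ rounds in total. Inverses are taken on the span of $\varphi(A)$.

1. Choose a distribution $\mu$ on at most $m_1$ points of $A$ such that $G_\mu=\sum_y\mu(y)\varphi(y)\varphi(y)^\top$ is invertible on that span and $\varphi(x)^\top G_\mu^{-1}\varphi(x)\le2D$ for all $x\in A$.
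2. Play each $y\in A$ exactly $\lceil m\mu(y)\rceil$ times. Call the plays $y_1,\dots,y_n$ and their rewards $r_1,\dots,r_n$.
3. With $G=\sum_i\varphi(y_i)\varphi(y_i)^\top$, compute $\hat f(x)=\varphi(x)^\top G^{-1}\sum_i\varphi(y_i)r_i$.
4. Keep the arms $x\in A$ with $\hat f(x)\ge\max_A\hat f-2w$, where $w=\sigma\sqrt{4DL/m}$ is the *width* of the phase.

Note that $m\le n\le2m$. Our analysis applies to every choice of $\mu$ in step 1. For completeness, Appendix C shows that a choice always exists.

### 4.2 Regret in terms of the approximation error

**Lemma 2.** *Let $f$ be $\Lambda$-Lipschitz for the maximum norm, and let $\|f-p\|_\infty\le\varepsilon$ for some $p\in V_N$. With probability at least $1-\delta$,*
$$R_T\le C\log(T/\delta)\,\sqrt{DT}\,\big(1+\varepsilon\sqrt T\big)+\Lambda\sqrt T .$$

The algorithm is not given $p$, $\varepsilon$ or $\Lambda$. The proof is in Appendix B.1.

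## 5 Main results

The theorems are numbered as in OFR and proved in Appendix B. Each follows by choosing $N$ so that $\varepsilon$ has order $T^{-1/2}$. For $\delta\le\frac12$ we have $\log(T/\delta)\le3\log T\,\log(1/\delta)$, so our bounds give the form $\log(1/\delta)\,\widetilde{\mathcal O}(\cdot)$ stated in OFR.

### 5.1 Regret bound for $d=1$

**Theorem 3.** *Let $f\in\mathcal C^s([-1,1])$ have a weak derivative $f^{(s+1)}\in L^2$, and put*
$$M=\max\big\{\|f\|_\infty,\dots,\|f^{(s)}\|_\infty,\ \|f^{(s+1)}\|_{L^2}\big\}.$$
*Run `OB-PE` with $N=\lceil T^{\frac1{2s+1}}\rceil$ and Legendre features, or Fourier features if $f$ is periodic. With probability at least $1-\delta$,*
$$R_T\le C(1+M)\log(T/\delta)\;T^{\frac{s+1}{2s+1}} .$$

The statement also holds for $s=0$, since $R_T\le2T$.

### 5.2 Regret bound for $d>1$

**Theorem 4.** *Let $d\ge1$, $M=\|f\|_{s,\gamma}<\infty$ and $\nu=s+\gamma$. Run `OB-PE` with Legendre features of degree $N=\lceil T^{\frac1{2\nu}}\rceil$. With probability at least $1-\delta$,*
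$$R_T\le C(1+M)\log(T/\delta)\;T^{\frac{2\nu+d}{4\nu}} .$$

The case $\gamma=0$ is Theorem 4 of OFR. The value $T^{d/(2s)}$ printed in that statement is the order of the number of features; its proof uses degree $T^{1/(2s)}$, as we do. Taking $d=1$ and $\gamma=\frac12$ gives the degree and the rate of Theorem 3.

**Case of analytic $f$.**

**Theorem 5.** *Let $f(x)=\sum_\beta c_\beta x^\beta$ have convergence radius $1+\rho>1$, so that $\sum_\beta|c_\beta|r^{|\beta|}<\infty$ for $0<r<1+\rho$. Run `OB-PE` with Legendre features of any degree $N\ge\log T/\log(1+\rho)$. With probability at least $1-\delta$,*
$$R_T\le C_f\,(N+1)^{d/2}\log(T/\delta)\,\sqrt T,$$
*where $C_f$ depends only on $f,\rho,d,\sigma$. In particular, every such $N$ that is polylogarithmic in $T$ gives regret $\widetilde{\mathcal O}(\sqrt T)$.*

OFR prints the degree as $\log(T)^{\log(1+\rho)^{-1}}$, which we read as $\log(T)\cdot\log(1+\rho)^{-1}$. The literal power is also covered, for large $T$, when $\rho\le e-1$.

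### 5.3 Comparison with the existing proof

| Step | Proof in OFR | This paper |
|---|---|---|
| Legendre features, $d=1$ | Cited uniform bound for Legendre partial sums | Lemma 1 with $\gamma=\frac12$ |
| Fourier features, $d=1$ | Cited uniform bound for Fourier partial sums | Lemma 1 with $\gamma=\frac12$ |
| Legendre features, $d>1$ | Cited multivariate approximation theorem | Lemma 1 with $\gamma=0$ |
| Elimination | Cited theorem, whose reference arm may change in every phase | Lemma 2, with one reference arm and no estimate for late phases |

Table 1: The inputs of the two proofs. Everything in the last column is proved below.

Proposition 5.1 of Lattimore et al. (2020) is stated for expected regret. The high-probability version needed by OFR has to be extracted from its proof, as Takemori & Sato (2021) remark. Lemma 2 gives a high-probability bound directly.

## 6 Conclusions

The guarantees for `OB-PE` use one property of the features: their span contains a function within $O(T^{-1/2})$ of the reward. At that accuracy, phased elimination has regret $\widetilde{\mathcal O}(\sqrt{DT})$. Orthogonality and the decay of Legendre coefficients play no role.

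**Future works.** The better exponent in Theorem 3 comes from the extra half derivative in its hypothesis. Local methods attain the smaller exponent $\frac{\nu+d}{2\nu+d}$ at Hölder smoothness $\nu$ (Liu et al., 2021). OFR asks whether `OB-PE` can attain it too, and we do not settle that question.

## References

Anonymous. Orthogonal function representations for continuous armed bandits. Manuscript under double-blind review, n.d.

T. Bagby, L. Bos, and N. Levenberg. Multivariate simultaneous approximation. *Constructive Approximation*, 18(4):569–577, 2002.

R. Camilleri, J. Katz-Samuels, and K. Jamieson. High-dimensional experimental design and kernel bandits. arXiv:2105.05806, 2021.

R. A. DeVore and G. G. Lorentz. *Constructive Approximation*. Springer, 1993.

V. V. Fedorov. *Theory of Optimal Experiments*. Academic Press, 1972.

T. Lattimore, C. Szepesvári, and G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. *ICML*, 2020. arXiv:1911.07676.

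J. Liu, Y. Li, R. Wang, and L. F. Yang. Uniform last-iterate guarantee for bandits and reinforcement learning. arXiv:2402.12711, 2024.

Y. Liu, Y. Wang, and A. Singh. Smooth bandit optimization: generalization to Hölder space. *AISTATS*, 2021. arXiv:2012.06076.

V. Madan, M. Singh, U. Tantipongpipat, and W. Xie. Combinatorial algorithms for optimal design. *COLT*, 2019.

D. Maran, A. M. Metelli, M. Papini, and M. Restelli. Projection by convolution: optimal sample complexity for reinforcement learning in continuous-space MDPs. arXiv:2405.06363, 2024.

D. Maran and C. Szepesvári. Sharper guarantees for misspecified kernelized bandit optimization. arXiv:2605.05967, 2026.

S. M. Nikol'skii. *Approximation of Functions of Several Variables and Imbedding Theorems*. Springer, 1975.

A. Quarteroni, R. Sacco, and F. Saleri. *Numerical Mathematics*. Springer, 2010.

S. Takemori and M. Sato. Approximation theory based methods for RKHS bandits. *ICML*, 2021. arXiv:2010.12167.

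Y. Zhu, J. Katz-Samuels, and R. Nowak. Near instance optimal model selection for pure exploration linear bandits. *AISTATS*, 2022. arXiv:2109.05131.

## A Proof of the approximation property

*Proof of Lemma 1.* Let $M=\|f\|_{s,\gamma}$. Define a function on $\mathbb R^d$, $2\pi$-periodic in each variable, by
$$g(\theta)=f(\cos\theta_1,\dots,\cos\theta_d)\quad\text{(Legendre)},\qquad g(\theta)=f(\theta/\pi)\quad\text{(Fourier, with $f$ extended periodically)}.$$
Then $\|g\|_{s,\gamma}\le CM$. In the first case, each derivative of $g$ of order at most $s$ is a sum of terms $(\partial^\beta f)(\cos\theta_1,\dots,\cos\theta_d)$, $|\beta|\le s$, times fixed trigonometric polynomials. All these factors are bounded and $\gamma$-Hölder. In the second case, periodic extension at most doubles $\|f\|_{s,\gamma}$.

Fix a smooth real function $\chi$ on $\mathbb R^d$ that is even in each variable, equals $1$ near $0$, and vanishes for $\|\xi\|_1\ge\frac12$. Write $\chi(\xi)=\int\kappa(z)e^{i\xi\cdot z}\,dz$, where $\kappa$ is a real Schwartz function. Evaluating and differentiating at $\xi=0$ gives
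$$\int\kappa(z)\,dz=1,\qquad\int z^\beta\kappa(z)\,dz=0\quad(\beta\ne0).$$

Set
$$q(\theta)=\int g(\theta+z/N)\,\kappa(z)\,dz .$$
Expand $g(\theta+z/N)$ about $\theta$ to order $s$. The Taylor polynomial integrates against $\kappa$ to $g(\theta)$, and the remainder is at most $CM|z/N|^{s+\gamma}$ in absolute value. Since $\kappa$ decays rapidly,
$$\|q-g\|_\infty\le CMN^{-(s+\gamma)}.$$

The Fourier coefficients of $q$ are $\hat q(j)=\chi(j/N)\hat g(j)$ for $j\in\mathbb Z^d$. So $q$ is a trigonometric polynomial with frequencies $\|j\|_1\le N/2$. In the Fourier case, take $p(x)=q(\pi x)$.

In the Legendre case, $q$ is even in each variable, because $g$ and $\chi$ are. It is therefore a combination of products $\prod_i\cos(j_i\theta_i)$ with $j_i\ge0$ and $\sum_ij_i\le N$. As $\cos(j_i\theta_i)$ is a polynomial of degree $j_i$ in $\cos\theta_i$, we get $q(\theta)=p(\cos\theta_1,\dots,\cos\theta_d)$ with $p\in V_N$.

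In both cases $\|f-p\|_\infty=\|g-q\|_\infty$. ∎

## B Proofs of the regret bounds

### B.1 Proof of Lemma 2

We may assume $D\le T$, since otherwise $R_T\le2T\le2\sqrt{DT}$. Put
$$w_*=4L\varepsilon\sqrt D,$$
and call a phase *wide* if its width is at least $w_*$. Widths decrease by a factor $\sqrt2$ per phase, so the wide phases come first.

**The confidence intervals hold in wide phases.** Condition on the history up to the choice of $\mu$ in a wide phase that will be completed by round $T$. The set $A$ and the plays $y_1,\dots,y_n$ are then fixed. For $x\in A$ we have $\hat f(x)=\sum_ia_ir_i$, where $a_i=\varphi(x)^\top G^{-1}\varphi(y_i)$. The definition of $G$ and the inequality $G\succeq mG_\mu$ give
$$\sum_ia_i\varphi(y_i)=\varphi(x),\qquad\sum_ia_i^2=\varphi(x)^\top G^{-1}\varphi(x)\le\frac{2D}m .$$
Since $p$ is linear in $\varphi$,
$$\hat f(x)-p(x)=\sum_ia_i\,(f-p)(y_i)+\sum_ia_i\,\big(r_i-f(y_i)\big).$$
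By Cauchy–Schwarz and $n\le2m$, the first sum has absolute value at most $2\varepsilon\sqrt D\le w/(2L)$. The second is subgaussian with variance proxy $2\sigma^2D/m=w^2/(2L)$. Hence
$$\mathbb P\big(|\hat f(x)-p(x)|>w\big)\le2\exp\Big(-L\big(1-\tfrac1{2L}\big)^2\Big)\le2e^{1-L}\le\frac{6\delta}{kT}.$$
There are $k$ arms and at most $T/m_1\le T/6$ completed phases. So with probability at least $1-\delta$, every completed wide phase has $|\hat f-p|\le w$ on its active set. Assume this from now on.

**Survivors of a wide phase are nearly optimal.** Let $x^*$ maximize $p$ on $\mathcal G$, and write $\Delta(x)=\max_{\mathcal G}f-f(x)$. If $x^*$ is active in a completed wide phase, then
$$\hat f(x^*)\ge p(x^*)-w\ge\max_A\hat f-2w .$$
So $x^*$ survives all such phases. Any survivor $x$ of one of them satisfies $p(x)\ge\hat f(x^*)-3w\ge p(x^*)-4w$, and therefore
$$\Delta(x)\le4w+2\varepsilon\le5w. \tag{1}$$

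**Summing over rounds.** Let round $t$ lie in a phase with parameter $m$ and width $w$, and put $u=\max(w,w_*)$. We claim that $\Delta(x_t)\le Cu$.

- Suppose some wide phase precedes the current one. The last of these has width at most $\sqrt2\,u$, because its successor is either the current phase or is not wide. The arm $x_t$ survived it, so (1) gives $\Delta(x_t)\le5\sqrt2\,u$.
- Otherwise $u$ is at least the width of the first phase. Since $D\le T$, we have $m_1\le4DL+17\le16DL$, so that width is at least $\sigma/2$. Thus $\Delta(x_t)\le2\le4u/\sigma$.

Finally, $t\le2m+m+m/2+\dots=4m$ gives $w\le4\sigma\sqrt{DL/t}$. Therefore
$$\Delta(x_t)\le C\sqrt D\,\big(\sqrt{L/t}+L\varepsilon\big).$$
Sum over $t\le T$, and use $\max_{\mathcal X}f-\max_{\mathcal G}f\le\Lambda T^{-1/2}$ and $1\le L\le(d+1)\log(T/\delta)$. ∎

### B.2 Regret bound for $d=1$

*Proof of Theorem 3.* By Cauchy–Schwarz,
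$$|f^{(s)}(x)-f^{(s)}(y)|=\Big|\int_y^xf^{(s+1)}\Big|\le M|x-y|^{1/2},$$
so $\|f\|_{s,1/2}\le M$. Lemma 1 gives $\varepsilon\le CMN^{-s-1/2}\le CMT^{-1/2}$. Apply Lemma 2 with $\Lambda\le M$ and $D=N+1\le3T^{\frac1{2s+1}}$, so that $\sqrt{DT}\le\sqrt3\,T^{\frac{s+1}{2s+1}}$. ∎

### B.3 Regret bound for $d>1$

*Proof of Theorem 4.* Lemma 1 gives $\varepsilon\le CMN^{-\nu}\le CMT^{-1/2}$. Apply Lemma 2 with $\Lambda\le dM$ and $D\le3^dT^{\frac d{2\nu}}$, so that $\sqrt{DT}\le3^{d/2}\,T^{\frac{2\nu+d}{4\nu}}$. ∎

### B.4 Regret bound for analytic functions

*Proof of Theorem 5.* Let $r=\sqrt{1+\rho}$ and $K=\sum_\beta|c_\beta|r^{|\beta|}$. The Taylor polynomial $p$ of degree $N$ lies in $V_N$, and
$$\|f-p\|_\infty\le\sum_{|\beta|>N}|c_\beta|\le Kr^{-N}\le KT^{-1/2}.$$
Since $f$ is Lipschitz on $\mathcal X$, Lemma 2 applies with $D\le(N+1)^d$. ∎

## C Further considerations: the design in step 1 exists

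The design is part of the definition of `OB-PE`. Its existence is usually derived from the Kiefer–Wolfowitz theorem and a bound on core sets. The following exchange argument, in the style of Fedorov (1972) and Madan et al. (2019), is enough.

Work in the span of $\varphi(A)$, of dimension $\ell\le D$. Choose $z_1,\dots,z_{2\ell}\in A$, with repetitions allowed, to maximize the determinant of $H=\sum_i\varphi(z_i)\varphi(z_i)^\top$. This maximum is positive. Given any $z_0\in A$, put
$$H'=H+\varphi(z_0)\varphi(z_0)^\top,\qquad h_i=\varphi(z_i)^\top(H')^{-1}\varphi(z_i)\quad(0\le i\le2\ell).$$
Deleting $z_i$ multiplies $\det H'$ by $1-h_i$, so by maximality $h_0$ is the smallest of the $h_i$. They sum to $\ell$, which gives $h_0\le\frac12$. Hence
$$1+\varphi(z_0)^\top H^{-1}\varphi(z_0)=\frac{\det H'}{\det H}=\frac1{1-h_0}\le2 .$$
The empirical distribution $\mu$ of $z_1,\dots,z_{2\ell}$ has $G_\mu=H/(2\ell)$, so $\varphi(z_0)^\top G_\mu^{-1}\varphi(z_0)\le2\ell\le2D$. Its support has at most $2D\le m_1$ points. ∎
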